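# A Sharp Round Threshold for Federated LoRA with Dropout in the Rank-One Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dropping rows and columns of a low-rank adapter shortens each round of federated fine-tuning, but it also makes more rounds necessary. We determine how many for an $n\times n$ layer with squared loss, when $K$ devices hold copies of one random rank-one update corrupted by independent Gaussian noise. Device $k$ has signal-to-noise ratio $\lambda_k^2$ and dropout rate $\gamma_k$, both fixed as $n\to\infty$, and $\Lambda=\sum_k\lambda_k^2>1$. Suppose that masks are drawn independently, that each round has one gradient step, and that the adapter rank satisfies $r\to\infty$ and $r=n^{o(1)}$. Then $(1+o(1))\log n/\log z$ rounds are necessary and sufficient, where $z>1$ solves
$$\sum_{k=1}^K\frac{\lambda_k^2(1-\gamma_k)^2}{z-(2\gamma_k-\gamma_k^2)}=1 .$$
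Before this threshold, no server algorithm correlates with the update. After it, the best centralized accuracy is attainable. For a common keep rate $p$, $\Lambda\ge2$ and any rank $1\le r\le n^{o(1)}$, we also find the best data-independent mask schedule up to an absolute constant. It needs $\Theta(\log n/\log(1+\Lambda^2p^2))$ rounds, against $\Theta(\log n/\log(1+\Lambda p^2))$ for independent masks. Within this model, the results give the traffic-optimal dropout rate and an exact objective for subcarrier allocation.

**Index Terms**—Federated learning, low-rank adaptation, dropout, round complexity, spiked matrix model.

## I. Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen weight matrix by adding a product $BA$ of two thin factors [2]. Because the factors are small, edge devices can train them jointly while keeping their data local [3]. On a wireless link, even the factors may be too large to exchange in every round.

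FedLoDrop, introduced by Xie *et al.* [1], combines LoRA dropout [4] with federated dropout [5]. Each device receives a random subset of the rows of $B$ and the columns of $A$, and returns gradients for that subset only. The dropout rates and subcarriers are chosen by minimizing an error bound. The optimization term of that bound is linear in the dropout rates and is derived for small rates. Other analyses of sub-model training also concern particular update rules [6], [7]. They do not tell us which part of the slowdown is unavoidable, whether dropout saves any traffic once the extra rounds are counted, or whether independent masks are preferable to static or rolling ones [8], [9].

We study these questions for the first task that an adapter faces, which is to find the direction of the update. Early LoRA training aligns the factors with the leading singular vectors of the full gradient [10]. We therefore use the spiked matrix model, in which a rank-one signal is hidden in Gaussian noise. In this model, a device with a dropped adapter multiplies a *submatrix* of its data by a few vectors.

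The closest lower bounds concern unmasked measurements. Simchowitz, El Alaoui and Recht [11] proved that order $\log n$ matrix–vector products are needed to find a spike; see [12] for recent bounds on low-rank approximation. Kacham and Woodruff [13] allowed $m$ arbitrary linear measurements per round and proved a bound of $\Omega(\log(n^2/m)/\log\log n)$ rounds. Message passing is optimal among first-order methods for a bounded number of iterations [14]. It has also been analyzed from a random start without masks [15], and with partial updates for a bounded number of iterations [16]. Dropout requires following order $\log n$ rounds of overlapping submatrices, all of which reuse the same noise.

Our contributions are as follows. All of them concern the model of Section II, with masks independent of the data and with $n\to\infty$.

- **A Lower Bound for Every Mask Schedule:** We bound the accuracy of any server that receives linear measurements of the kept submatrices. The bound is an explicit recursion involving only the last round in which each entry was kept. Without dropout and at constant signal-to-noise ratio (SNR), it removes the $\log\log n$ loss of [13] for $m=n^{2-\beta}$.

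- **A Sharp Threshold:** For the masks of FedLoDrop, we evaluate the recursion and give a matching algorithm. The leading constant is attained when the adapter rank grows slowly. For equal dropout rates and $\Lambda\ge2$, rank one loses only an absolute factor. No dropout rate is assumed to be small.

- **Dropout Control and Mask Design:** With a common rate and a slowly growing rank, independent dropout reduces total traffic exactly when $\Lambda$ exceeds a constant close to $4.92$. For $\Lambda\ge2$, confining the masks to a persistent block is order-optimal. At small keep rates, it saves a factor of order $\Lambda$ in rounds.

- **Resource Allocation:** The threshold equation is separable across devices. On frequency non-selective channels, the subcarrier allocation that minimizes the threshold is found by bisection and dynamic programming.

## II. Framework of Federated LoRA Dropout with a Planted Update

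### A. Data Model

Let $x,y\sim\mathcal N(0,\mathrm{Id}_n)$ be independent. The unknown update is $xy^\top$, and we write $v=(x,y)\in\mathbb R^{2n}$. Device $k$ holds
$$Y_k=\theta_k\,xy^\top+Z_k,\qquad \theta_k=\lambda_k/\sqrt n, \tag{1}$$
where the entries of $Z_1,\dots,Z_K$ are independent standard Gaussians. Its loss is
$$\ell_k(W)=\tfrac12\|\theta_kW-Y_k\|_F^2 .$$
Up to an additive constant, this is the least-squares loss of a linear layer with whitened inputs and Gaussian output noise. In that reading, $\lambda_k^2$ is proportional to the local sample size. The same data are used in every round.

We fix $K$, the values $\lambda_k>0$ and the dropout rates, and assume $\Lambda=\sum_k\lambda_k^2>1$. Constants $C,c>0$ may depend on fixed parameters unless they are called absolute. Logarithms are natural.

### B. LoRA Dropout

In round $t$, device $k$ keeps a set $\mathcal R_{k,t}$ of rows and a set $\mathcal C_{k,t}$ of columns. The collection of these sets is the *schedule*. It may be random, but it is independent of $v$ and of the noise. The server knows it in advance.

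Under *independent masks*, as in [1], device $k$ keeps each row and each column with probability $p_k=1-\gamma_k\in(0,1]$. These decisions are independent across indices, devices and rounds.

The server chooses $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times n}$. Device $k$ receives the masked factors $\hat B,\hat A$ and uploads the kept part of the gradient of $\ell_k(\hat B\hat A)$. Since the server knows $\hat B\hat A$, this upload is equivalent to
$$\hat Y_k\hat A^\top\quad\text{and}\quad \hat B^\top\hat Y_k, \tag{2}$$
where $\hat Y_k$ equals $Y_k$ on $\mathcal R_{k,t}\times\mathcal C_{k,t}$ and is zero elsewhere.

### C. Algorithms and Accuracy

**Definition 1.** In each round, an *adapter algorithm* of rank $r$ chooses $(B,A)$ and receives (2) from every device. A *linear algorithm* of rank $r$ instead chooses, for each $k$, at most $2nr$ matrices supported on $\mathcal R_{k,t}\times\mathcal C_{k,t}$, and receives their inner products with $Y_k$. In both cases, the choices may depend arbitrarily on earlier answers, the schedule and a random seed.

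Every adapter algorithm is a linear algorithm. Our lower bounds hold for linear algorithms, and our upper bounds are attained by adapter algorithms.

The accuracy of a nonzero output $\hat W$ is its *alignment*
$$\mathcal A=\mathbb E\,\frac{\langle\hat W,xy^\top\rangle^2}{\|\hat W\|_F^2\,\|x\|^2\|y\|^2}.$$
Put $\mathcal A_{\max}=(1-1/\Lambda)^2$. This is the limiting alignment of the top singular pair of the pooled data, and no estimator does better (Lemma 4 in Appendix D). Fix any target in $(0,\mathcal A_{\max})$, and let $T^\star$ be the least number of rounds in which an adapter algorithm of rank $r$ reaches it.

## III. Theoretical Analysis

We first bound the flow of information under a general schedule. We then evaluate the bound for independent masks and show that it is attained.

### A. Information Flow Under an Arbitrary Schedule

Fix a deterministic schedule and a linear algorithm of rank $r$. An *index* is one of the $n$ rows or one of the $n$ columns. We write $j\sim i$ when one of $i,j$ is a row and the other is a column. Let $\tau_k(i,j,t)$ be the last round $s\le t$ in which device $k$ kept both $i$ and $j$, or $0$ if there is none.

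Let $\mathcal F_t$ be generated by the seed and the answers of the first $t$ rounds. Let $\psi(t)$ be the gradient in $v$ of the log-likelihood of those answers, evaluated at the true $v$. The Fisher information about index $i$ is $J_i(t)=\mathbb E\,\psi_i(t)^2$. We set $J_i(t)=0$ for $t\le0$.

The first lemma is a quadratic form of the van Trees argument [17].

**Lemma 1.** *Let $M$ be an $\mathcal F_t$-measurable symmetric matrix with $0\preceq M\preceq\operatorname{diag}(d)$, where $d$ is deterministic. Then*
$$\mathbb E\,v^\top Mv\le 2\,\mathbb E\operatorname{tr}M+\sum_i d_iJ_i(t).$$

The second lemma says that an entry of $Y_k$ passes to one of its indices only what was known about the other index just before the entry was last kept.

**Lemma 2.** *There are $b_i(t)\ge0$, whose sum over the rows and whose sum over the columns are each at most $4\Lambda rt^2$, such that*
$$J_i(t)\le b_i(t)+\frac1n\sum_k\lambda_k^2\sum_{j\sim i}J_j\big(\tau_k(i,j,t)-1\big).$$

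Accordingly, define the *gain* of the schedule by $G_i(t)=0$ for $t\le0$ and
$$G_i(t)=1+\frac1n\sum_k\lambda_k^2\sum_{j\sim i}G_j\big(\tau_k(i,j,t)-1\big),\qquad t\ge1. \tag{3}$$
Let $\bar G(t)$ be the average of $G_i(t)$ over the rows.

**Theorem 1.** *Under any deterministic schedule, every linear algorithm of rank $r$ with $T\ge1$ rounds satisfies*
$$\mathcal A\le 12(1+\Lambda)^2\,\frac{rT^3\,\bar G(T)}{n}.$$

*Proof:* Appendix A proves both lemmas and the theorem. ∎

For a random schedule, the theorem applies after conditioning on the schedule.

### B. Lower Bound for Independent Masks

Define
$$\Phi(z)=\sum_k\frac{\lambda_k^2p_k^2}{z-1+p_k^2}=\sum_{d\ge1}h(d)z^{-d},\qquad h(d)=\sum_k\lambda_k^2p_k^2(1-p_k^2)^{d-1}. \tag{4}$$
On $[1,\infty)$, the function $\Phi$ decreases strictly from $\Lambda$ to $0$. From now on, $z>1$ denotes the unique solution of $\Phi(z)=1$. For a common keep rate $p$,
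$$z=1+p^2(\Lambda-1). \tag{5}$$

**Theorem 2.** *Under independent masks, let $r=r_n\ge1$ be arbitrary. Every linear algorithm of rank $r$ with*
$$1\le T\le\frac{\log(n/r)-5\log\log n}{\log z}$$
*rounds has $\mathcal A\to0$.*

*Proof:* See Appendix B. ∎

**Remark 1.** Take $K=1$, $p_1=1$ and $\beta\in(0,1]$. By Theorem 2, an algorithm making $n^{2-\beta}$ arbitrary linear measurements of (1) per round needs $(\beta-o(1))\log n/\log\Lambda$ rounds to correlate with the spike. The bound of [13] in this regime is of order $\log n/\log\log n$.

### C. A Matching Algorithm

The algorithm has two phases. In the *search phase*, the server groups indices by their mask patterns and runs a Lanczos-type recursion on the groups. It passes each new vector through each block of each $Y_k$ once, at the first opportunity. In the *finishing phase*, it runs a constant number of power iterations.

**Theorem 3.** *Assume independent masks and let $\delta>0$. For all large $n$, alignment at least $\mathcal A_{\max}-\delta$ is attained by each of the following.*

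*(a) An adapter algorithm with at most $(1+\delta)\log n/\log z$ rounds, whose rank $r_0$ depends on $\delta$ and the fixed parameters but not on $n$.*

*(b) An adapter algorithm of rank one with at most $w\log n/\log\zeta_w+O(1)$ rounds, where $w\ge1$ is any fixed integer such that*
$$\zeta_w=\sum_k\frac{\lambda_k^2\,wp_k^2}{1+(w-1)p_k^2}>1 .$$

*Proof:* See Appendices C and D. ∎

Since $\zeta_w\to\Lambda$, part (b) applies at all dropout rates whenever $\Lambda>1$. Theorems 2 and 3(a) together give the main result.

**Corollary 1.** *Under independent masks, if $r\to\infty$ and $r=n^{o(1)}$, then for every target in $(0,\mathcal A_{\max})$,*
$$T^\star=(1+o(1))\frac{\log n}{\log z}.$$

**Remark 2.** The rank $r_0$ obtained in the proof is large, and we do not determine the leading constant at a fixed small rank. Also, a round here is one gradient evaluation. Several local steps can be simulated by repeating a mask, so Theorem 1 and the lower bound in Theorem 4(b) below then bound the number of gradient steps.

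## IV. Optimized Dropout and Resource Allocation

### A. The Dropout Rate

Suppose that all devices use the same keep rate $p$. Each uploads $(2+o(1))pnr$ numbers per round.

**Corollary 2.** *Under the conditions of Corollary 1, the upload per device over $T^\star$ rounds is*
$$(2+o(1))\,nr\log n\cdot\frac{p}{\log(1+p^2(\Lambda-1))}.$$
*The last factor is minimized at*
$$p^\star=\min\Big\{1,\sqrt{u^\star/(\Lambda-1)}\Big\},$$
*where $u^\star\approx3.92$ is the positive root of $\log(1+u)=2u/(1+u)$. Hence, at a given rank, independent dropout lowers the leading-order traffic if and only if $\Lambda>1+u^\star$.*

*Proof:* Use (5) and put $u=p^2(\Lambda-1)$. The derivative of $\sqrt u/\log(1+u)$ has the sign of $\log(1+u)-2u/(1+u)$. This function vanishes at $0$, has derivative $(u-1)/(1+u)^2$, and tends to infinity. It therefore changes sign exactly once, from negative to positive. ∎

### B. The Mask Schedule

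A schedule has *budget* $p$ if, with probability tending to one, none of its masks keeps more than $(1+o(1))pn$ rows or columns.

**Theorem 4.** *Let $\Lambda\ge2$, $p\in(0,1]$ and $1\le r\le n^{o(1)}$. The following hold for large $n$, with absolute implied constants.*

*(a) Under independent masks with common keep rate $p$,*
$$T^\star=\Theta\Big(\frac{\log n}{\log(1+\Lambda p^2)}\Big).$$

*(b) The minimum over all data-independent schedules of budget $p$ is*
$$T^\star=\Theta\Big(\frac{\log n}{\log(1+\Lambda^2p^2)}\Big).$$
*It is attained by confining the masks of the search phase to a fixed fraction $q=\max\{p,2/\Lambda\}$ of the rows and columns.*

*Proof:* See Appendix E. ∎

When $p\le1/\Lambda$, spreading the masks over the whole layer thus costs a factor of order $\Lambda$. The server does better to work on a block just large enough to contain a detectable signal, and to extend the solution afterwards. Minimizing $pT^\star$ over $p$ gives the following orders for $\Lambda\ge2$.

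| Masks | Best keep rate | Upload per device, in units of $nr\log n$ |
|---|---|---|
| No dropout | $1$ | $\Theta(1/\log\Lambda)$ |
| Independent | $\Theta(\Lambda^{-1/2})$ | $\Theta(\Lambda^{-1/2})$ |
| Best data-independent | $\Theta(\Lambda^{-1})$ | $\Theta(\Lambda^{-1})$ |

### C. Subcarrier Allocation

Return to the setting of Corollary 1, with $S$ subcarriers and a per-round deadline. Assume fixed, frequency non-selective channels. The latency and energy constraints then determine the largest keep rate $p_k(s)$ that device $k$ can support with $s$ subcarriers. A device with $p_k=0$ is left out, and we set $z=1$ if the remaining total SNR is at most one.

Minimizing the leading term of $T^\star$ means maximizing $z$. For any $z_0>1$, some allocation has $z\ge z_0$ if and only if
$$\max_{s_1+\dots+s_K\le S}\ \sum_k\frac{\lambda_k^2\,p_k(s_k)^2}{z_0-1+p_k(s_k)^2}\ge1. \tag{6}$$
Dynamic programming over the devices evaluates (6) in $O(KS^2)$ operations. Since $z\le\Lambda$, bisection finds the optimal $z$ to accuracy $\epsilon$ in $O(KS^2\log(\Lambda/\epsilon))$ operations.

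**Remark 3.** Under a continuous budget $\sum_kc_kp_k\le c_0$ with $c_k>0$, an optimal allocation with $z>1$ has at most one device with $0<p_k<\min\{1,\sqrt{(z-1)/3}\}$. Indeed, $p^2/(z-1+p^2)$ is strictly convex in that range. If two devices lay in it, moving budget from one to the other in a suitable direction would increase $\Phi(z)$, and hence $z$.

## V. Conclusion

For a planted rank-one update and a slowly growing adapter rank, the cost of independent LoRA dropout is described exactly by the root of $\Phi(z)=1$. The lower bound covers every server algorithm and every linear compression of the kept submatrix. The same analysis gives the best dropout rate and, up to a constant, the best data-independent schedule. The results are asymptotic in the width and are limited to one linear layer with squared loss. Data-dependent masks, nonlinear uploads and the exact constant at small rank remain open.

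## Appendix A: Proof of Theorem 1

Let $V_{k,t}$ be the span of the measurement matrices sent to device $k$ in rounds $1,\dots,t$, and let $P_{k,t}$ be the orthogonal projection onto it. This space is $\mathcal F_{t-1}$-measurable and has dimension at most $2nrt$.

Orthonormalize the measurements of each device in time order. Given $v$ and the past, the noise in each new orthonormal measurement is a standard Gaussian. The likelihood is therefore proportional to
$$\exp\Big(-\tfrac12\sum_k\|P_{k,t}(Y_k-\theta_kxy^\top)\|_F^2\Big).$$
For a column $j$, it follows that $\psi_j(t)=\sum_k\theta_k\langle P_{k,t}(xe_j^\top),Z_k\rangle$. Given $v$, this is a sum of martingale differences, one for each orthonormal measurement. Hence
$$J_j(t)=\sum_k\theta_k^2\,\mathbb E\|P_{k,t}(xe_j^\top)\|_F^2. \tag{7}$$
For a row $i$, the same formula holds with $e_iy^\top$ in place of $xe_j^\top$.

### A. Proof of Lemma 1

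The posterior density of $v$ has Gaussian decay, and the gradient of its logarithm is $\psi-v$. Given $\mathcal F_t$, the matrix $M$ is constant. Integration by parts gives
$$\mathbb E\,(v-\psi)^\top Mv=\mathbb E\operatorname{tr}M. \tag{8}$$
Now use $\psi^\top Mv\le\frac12v^\top Mv+\frac12\psi^\top M\psi$ and $\psi^\top M\psi\le\sum_id_i\psi_i^2$. ∎

Neither (7), (8) nor Lemma 1 uses the supports or the number of the measurements.

### B. Proof of Lemma 2

Fix $t$ and $k$. For $1\le s\le t$, let $E_s$ be the set of entries $(i,j)$ with $\tau_k(i,j,t)=s$. Let $U_s$ consist of the matrices of $V_{k,s}$ with their entries outside $E_s$ set to zero.

The sets $E_s$ are disjoint, so the spaces $U_s$ are mutually orthogonal. The sets are also deterministic, so $U_s$ is $\mathcal F_{s-1}$-measurable.

A measurement matrix from round $s'\le t$ is supported on $\bigcup_{s\ge s'}E_s$, and it belongs to $V_{k,s}$ for every $s\ge s'$. Consequently $V_{k,t}\subseteq\bigoplus_sU_s$. For each column $j$,
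$$\|P_{k,t}(xe_j^\top)\|_F^2\le\sum_{s=1}^t\|P_{U_s}(xe_j^\top)\|_F^2=\sum_{s=1}^t x^\top M_{k,s,j}\,x,$$
where $M_{k,s,j}$ is the matrix of the $s$th quadratic form. It is $\mathcal F_{s-1}$-measurable and satisfies
$$0\preceq M_{k,s,j}\preceq\operatorname{diag}\big(\mathbf 1\{(i,j)\in E_s\}\big)_i,\qquad \sum_j\operatorname{tr}M_{k,s,j}=\dim U_s\le2nrt.$$
Apply Lemma 1 at time $s-1$ to each term, and substitute into (7). This gives the claim with
$$b_j(t)=2\sum_k\theta_k^2\sum_s\mathbb E\operatorname{tr}M_{k,s,j}.$$
The sum of these over $j$ is at most $4\Lambda rt^2$. Rows are treated in the same way. ∎

### C. Proof of the Theorem

Put $\bar b_i=\sum_{t\le T}b_i(t)$. On each side these numbers sum to at most $4\Lambda rT^3$. Induction on $t\le T$, using Lemma 2 and (3), gives
$$J_i(t)\le\bar b_i+\frac{4\Lambda^2rT^3}{n}\,G_i(t).$$
Normalize $\|\hat W\|_F=1$ and let $M=\hat W\hat W^\top$. Then $M\preceq\mathrm{Id}$, $\operatorname{tr}M=1$, and $\langle\hat W,xy^\top\rangle^2\le\|y\|^2\,x^\top Mx$. Chebyshev's inequality gives $\mathbb P(\|x\|^2<n/2)\le8/n$. By Lemma 1,
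$$\mathcal A\le\frac8n+\frac2n\Big(2+4\Lambda rT^3+4\Lambda^2rT^3\bar G(T)\Big).$$
Since $\bar G(T)\ge1$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

Extend the independent masks to all rounds $t\le0$, and define $\tau_k$ from the extended masks. This leaves (3) unchanged, because $G_j(s)=0$ for $s\le0$. For any $j\sim i$, put
$$\varphi_i(t)=\sum_k\lambda_k^2\,\mathbb E\big[z^{\tau_k(i,j,t)-1-t}\mid\text{masks of }i\big].$$
This does not depend on $j$. It lies in $[0,\Lambda]$ and is a function of the masks of $i$ up to round $t$. The variable $t+1-\tau_k$ is geometric with parameter $p_k^2$, so $\mathbb E\varphi_i(t)=\Phi(z)=1$.

Let $\epsilon=1/T$. For fixed $i$ and $t$, define
$$X_j=\sum_k\lambda_k^2\,z^{\tau_k(i,j,t)-1-t}\,\big(\varphi_j(\tau_k(i,j,t)-1)+\epsilon\big),\qquad j\sim i.$$
Given the masks of $i$, these variables are i.i.d. and lie in $[0,\Lambda(\Lambda+1)]$. The event $\{\tau_k(i,j,t)=s\}$ depends on rounds $s,\dots,t$, whereas $\varphi_j(s-1)$ depends on earlier rounds. The conditional mean of $X_j$ is therefore $(1+\epsilon)\varphi_i(t)$.

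Since $T=O(\log n)$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
$$\frac1n\sum_{j\sim i}X_j\le(1+\epsilon)\varphi_i(t)+\frac\epsilon2\qquad\text{for all }i\text{ and all }1\le t\le T.$$
On this event, we claim that for $t\le T$,
$$G_i(t)\le\frac2\epsilon(1+\epsilon)^tz^t\big(\varphi_i(t)+\epsilon\big).$$
This is trivial for $t\le0$. If it holds before time $t\ge1$, then (3) gives
$$G_i(t)\le1+\frac2\epsilon(1+\epsilon)^{t-1}z^t\Big((1+\epsilon)\varphi_i(t)+\frac\epsilon2\Big),$$
which is at most the claimed bound.

Thus $\bar G(T)\le2e(\Lambda+1)Tz^T$ on this event. Applying Theorem 1 conditionally on the masks yields
$$\mathcal A\le \frac{CrT^4z^T}{n}+o(1)\le\frac{CT^4}{\log^5n}+o(1)\to0.\qquad∎$$

## Appendix C: The Search Phase

The construction combines Lanczos orthogonalization with the Gaussian conditioning used in the analysis of message passing [18].

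### A. Cells, Probes and Rules

Divide time into periods of $w$ rounds, numbered from $0$. The *pattern* of an index in a period is the list of its $Kw$ keep-or-drop decisions. A *cell* $I$ is the set of rows, or the set of columns, having a given pattern of probability $\pi_I>0$. Cells in all periods carry the same finite set of labels.

A *probe* is a unit vector $u\in\mathbb R^{2n}$ supported on one cell. Its *overlap* is $m(u)=\langle u,v\rangle$. For a row probe, $Y_ku$ stands for $Y_k^\top u$. Suppose that a probe $u$ on $I$ is placed in the adapter, and that device $k$ keeps both $I$ and a cell $I'$ on the other side. Then (2) reveals $Y_ku$ on $I'$.

New vectors are built on a *target* $O$, which is one of the following:

- a cell $I'$, with $\pi_O=\pi_{I'}$;
- an intersection $I'\cap D$ with a cell $D$ of the next period on the same side, with $\pi_O=\pi_{I'}\pi_D$.

Let $\Pi$ project onto the vectors that are supported on $O$ and orthogonal to all probes built before the current round's answers. For coefficients $c_{k,u}\ge0$ with $\sum c_{k,u}^2=1$, the server forms
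$$\xi=\Pi\sum_{k,u}c_{k,u}Y_ku,\qquad u_O=\xi/\|\xi\|. \tag{9}$$
The *nominal overlap* of $u_O$ is
$$\sqrt{\pi_O}\,\sum_{k,u}c_{k,u}\lambda_k\,m(u). \tag{10}$$

Each period starts with one probe on each cell. In period $0$ these are normalized independent Gaussian vectors. After rounds $1,\dots,w-1$, step (9) may create further probes on cells. After round $w$, it creates vectors $u_{I'\cap D}$, which are merged into the starting probes of the next period:
$$u_D=\sum_{I'}d_{I'}\,u_{I'\cap D},\qquad d_{I'}\ge0,\quad\sum_{I'}d_{I'}^2=1.$$
Only the merged vectors count as probes. By construction, all probes are orthonormal.

A *rule* specifies the coefficients as functions of the labels alone. It uses only probes of the current period, and it uses each triple (device $k$, probe $u$, target cell $I'$) at most once. Composing (10) over a period and merging defines a fixed nonnegative matrix $\mathsf M$ acting on the vector of starting overlaps. Put $\mathbf e=(\sqrt{\pi_I})_I$, indexed by the cells of both sides. The rule has *gain* $\zeta$ if $\mathsf M\mathbf e=\sqrt\zeta\,\mathbf e$.

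**Lemma 3.** *Suppose that a rule has gain $\zeta>1$, and let $\delta>0$. There is $c>0$ such that, for large $n$, after at most $\log n/\log\zeta$ periods a prespecified row probe $u$ satisfies $|\langle u,x\rangle|\ge c\sqrt n$ with probability at least $1-\delta$.*

*Proof:* Run $L=\lfloor\log(\eta n)/\log\zeta\rfloor$ periods, where $\eta\in(0,1)$ is chosen at the end. The constants $C$ below do not depend on $\eta$. There are $O(\log n)$ probes in total.

*Step 1: The noise is fresh.* The probes depend on the data only through the vectors $\Pi Y_ku$ appearing in (9). Call these the *retained measurements*. Their measurement matrices are $fu^\top$ for column probes $u$, and $uf^\top$ for row probes $u$, with $f$ in the range of $\Pi$.

For a given device, matrices coming from different probes or different targets are orthogonal. There are three cases.

- Distinct probes on the same side are orthogonal.
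- Different uses of one probe have disjoint targets.
- For opposite sides, $\langle fu^\top,u'f'^\top\rangle=\langle f,u'\rangle\langle u,f'\rangle$. The later of the two projections, or either one if they are simultaneous, annihilates the other measurement's probe. So one factor is zero.

It follows that
$$\xi=\sigma\,\Pi v+g,\qquad \sigma=n^{-1/2}\sum c_{k,u}\lambda_km(u),$$
where $g\sim\mathcal N(0,\Pi)$ given $v$, the masks and the past. The vectors $g$ of one round are conditionally independent. Therefore the variables $N=\langle g,v\rangle/\|\Pi v\|$, taken over all steps, are i.i.d. standard Gaussians. (If $\Pi v=0$, let $N$ be an independent standard Gaussian.) The initial probes have the same form with $\sigma=0$, and we assign them to period $-1$.

*Step 2: One step.* Let $\Omega$ be the event that, in every step, $|N|\le\log n$ and both $\|v_O\|^2$ and $\|g\|^2$ lie within a factor $1\pm n^{-1/3}$ of $\pi_On$. Binomial, chi-square and Gaussian tail bounds give $\mathbb P(\Omega^c)\le n^{-4}$ for large $n$. We have
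$$m(u_O)=\frac{\sigma\|\Pi v\|^2+N\|\Pi v\|}{\|\xi\|},\qquad \|\xi\|^2=\|g\|^2-N^2+(N+\sigma\|\Pi v\|)^2.$$
Put $\Delta=\|v_O-\Pi v\|^2/n$, so that $\|\Pi v\|^2=\|v_O\|^2-n\Delta$. On $\Omega$, these identities give
$$m(u_O)=\kappa_1\sqrt{\pi_On}\,\sigma+\kappa_2N, \tag{11}$$
where $\kappa_1,\kappa_2\ge0$ and
$$1-C(n^{-1/3}+\sigma^2+\Delta)\le\kappa_1,\kappa_2\le1+Cn^{-1/3}. \tag{12}$$
Note that $\sqrt{\pi_On}\,\sigma$ is the nominal overlap (10).

*Step 3: An upper envelope.* Let $\mathbf m_l$ be the vector of starting overlaps in period $l$. Use the norm $\|\mathbf m\|=\max_I|m_I|/\sqrt{\pi_I}$. Since $\mathsf M$ is nonnegative and $\mathsf M\mathbf e=\sqrt\zeta\,\mathbf e$, its operator norm is $\sqrt\zeta$.

Let $\Gamma_l$ be the sum of $|N|$ over period $l$, and let $\Gamma=\sum_l\zeta^{-l/2}\Gamma_l$. Then $\mathbb E\Gamma^2\le C$. The upper bound in (12) gives, on $\Omega$,
$$\|\mathbf m_{l+1}\|\le(1+Cn^{-1/3})\sqrt\zeta\,\|\mathbf m_l\|+C\Gamma_l.$$
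As $L=O(\log n)$, every overlap and every $|N|$ in period $l$ is at most $C\Gamma\zeta^{l/2}$ in absolute value on $\Omega$.

*Step 4: The projections remove little signal.* Let $P_{\rm row}$ and $P_{\rm col}$ project onto the spans of the row probes and the column probes used up to period $l$. By orthonormality, Step 3 and the bound on $\mathbb P(\Omega^c)$,
$$\mathbb E\big(\|P_{\rm row}x\|^2+\|P_{\rm col}y\|^2\big)\le C\zeta^l.$$
The retained measurement matrices lie in the range of the orthogonal projection
$$X\mapsto P_{\rm row}X+(\mathrm{Id}-P_{\rm row})XP_{\rm col}.$$
The squared norms of the images of $xe_j^\top$ sum over $j$ to at most $n\|P_{\rm row}x\|^2+\|x\|^2\operatorname{rank}P_{\rm col}$. The symmetric bound holds for the matrices $e_iy^\top$. By (7), the retained measurements have total Fisher information at most $C(\zeta^l+\log n)$.

The map $v\mapsto v_O-\Pi v$ is a projection of rank $O(\log n)$, determined by those measurements, the seed and the masks. Lemma 1, applied given the masks, shows that every step of period $l$ has
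$$\mathbb E\Delta\le C(\zeta^l+\log n)/n.$$
Let $\epsilon_l$ be $n^{-1/3}+\Gamma^2\zeta^l/n$ plus the sum of $\Delta$ over period $l$. Since $\zeta^L\le\eta n$,
$$\mathbb E\sum_{l<L}\epsilon_l\le C\eta+o(1).$$

*Step 5: Comparison with a linear recursion.* On $\Omega$, (11), (12) and Step 3 give
$$\mathbf m_{l+1}=\mathsf M\mathbf m_l+\mathbf N_l+\mathbf r_l,\qquad\|\mathbf r_l\|\le C\epsilon_l\Gamma\zeta^{l/2},$$
with $\mathbf m_{-1}=0$. Here $\mathbf N_l$ is a fixed linear function of the variables $N$ of period $l$, and $\mathbf N_{-1}$ is a standard Gaussian vector. Let $\bar{\mathbf m}_l$ solve the same recursion with $\mathbf r_l=0$. Then
$$\|\mathbf m_L-\bar{\mathbf m}_L\|\le C\zeta^{L/2}\,\Gamma\sum_{l<L}\epsilon_l.$$
By Markov's inequality, $\Gamma\le\eta^{-1/4}$ and $\sum_l\epsilon_l\le\eta^{3/4}$, except with probability $C\eta^{1/4}+o(1)$. The error is then at most $C\eta^{1/2}\zeta^{L/2}$.

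Fix the label of a row cell $D$. The coordinate $\bar m_{L,D}$ is a centered Gaussian. Its variance is at least
$$\sum_I(\mathsf M^L)_{DI}^2\ge\frac{(\mathsf M^L\mathbf e)_D^2}{\|\mathbf e\|_2^2}=\frac{\pi_D\zeta^L}{2}.$$
So $|\bar m_{L,D}|\ge2\eta^{1/4}\zeta^{L/2}$, except with probability $C\eta^{1/4}$. For small enough $\eta$, we obtain $|m_{L,D}|\ge\eta^{1/4}\zeta^{L/2}$ with probability at least $1-\delta$. Since $\zeta^L\ge\eta n/\zeta$, the lemma follows. ∎

### B. A Rule That Approaches the Rate $z$

Number the rounds of a period $1,\dots,w$. Write $u_{I,0}$ for the starting probes and $u_{I,s}$ for the probe built on $I$ after round $s$. For cells $I,I'$ on opposite sides and $s<t$, let $\chi_k(I,I',s,t)$ indicate that $t$ is the first round after $s$ in which device $k$ keeps both cells. Define $a_{I,0}=1$ and
$$a_{I',t}=\sum_k\sum_I\sum_{s<t}\lambda_k^2\,\pi_I\,a_{I,s}\,\chi_k(I,I',s,t).$$
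After round $t$, apply (9) to the targets in $I'$ with
$$c_{k,u_{I,s}}=\chi_k(I,I',s,t)\,\lambda_k\sqrt{\pi_Ia_{I,s}/a_{I',t}}.$$
Targets with $a_{I',t}=0$ are skipped. The squared coefficients sum to one, and each triple is used at most once. The required products are available in round $t$ if the adapter contains all existing probes of the period. Rank $w2^{Kw}$ suffices for this.

Starting from overlaps $\mathbf e$, induction with (10) shows that $u_{I,s}$ has nominal overlap $\sqrt{\pi_Ia_{I,s}}$. Likewise, $u_{I'\cap D}$ has nominal overlap $\sqrt{\pi_{I'}\pi_Da_{I',w}}$. Let $\bar a_t=\sum_I\pi_Ia_{I,t}$, summed over one side. Merging with $d_{I'}=\sqrt{\pi_{I'}a_{I',w}/\bar a_w}$ gives gain $\zeta=\bar a_w$.

The number $a_{I,s}$ depends only on the first $s$ rounds of the pattern, while $\chi_k(I,I',s,t)$ depends only on rounds $s+1,\dots,t$. Averaging over the patterns therefore gives
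$$\bar a_0=1,\qquad\bar a_t=\sum_{s<t}h(t-s)\,\bar a_s.$$
By (4), $h(d)z^{-d}$ is a probability distribution on the positive integers. It has positive mass at $1$ and a finite mean $\mu$. The renewal theorem [19, Ch. XIII] gives $\bar a_tz^{-t}\to1/\mu$. Hence
$$\frac{\log\bar a_w}{w}\to\log z\qquad\text{as }w\to\infty. \tag{13}$$

### C. A Rule of Rank One

Throughout the period, send the single vector $\sum_I\sqrt{\pi_I}\,u_{I,0}$ on each side. Let $H_k(I,I')$ count the rounds in which device $k$ keeps both cells. On $I'$, the answers of device $k$ add up to
$$\sum_IH_k(I,I')\sqrt{\pi_I}\,Y_ku_{I,0}.$$
For independent random patterns, $H_k$ is binomial with parameters $w$ and $p_k^2$. Put
$$\beta_k=\lambda_k\frac{\mathbb EH_k}{\mathbb EH_k^2},\qquad\nu_{I'}^2=\sum_{k,I}\beta_k^2H_k(I,I')^2\pi_I.$$
Then
$$\sum_{I'}\pi_{I'}\nu_{I'}^2=\sum_k\beta_k\lambda_k\,\mathbb EH_k=\zeta_w.$$
After round $w$, the server can evaluate (9) with
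$$c_{k,u_{I,0}}=\beta_kH_k(I,I')\sqrt{\pi_I}/\nu_{I'},$$
skipping cells with $\nu_{I'}=0$. It merges with $d_{I'}=\nu_{I'}\sqrt{\pi_{I'}/\zeta_w}$. Starting from $\mathbf e$, the nominal overlap of $u_D$ is
$$\sqrt{\pi_D/\zeta_w}\,\sum_k\beta_k\lambda_k\,\mathbb EH_k=\sqrt{\pi_D\zeta_w}.$$
So this rule has gain $\zeta_w$.

## Appendix D: The Finishing Phase and Proof of Theorem 3

The pooled matrix is
$$\bar Y=\frac1{\sqrt{n\Lambda}}\sum_k\lambda_kY_k=\frac{\sqrt\Lambda}{n}\,xy^\top+\frac{Z}{\sqrt n},$$
where $Z$ has independent standard Gaussian entries. Let $\sigma_1\ge\sigma_2$ be its two largest singular values, and let $(\bar x,\bar y)$ be its top pair of unit singular vectors. We use the following result of [20]: for $\Lambda>1$, in probability,
$$\sigma_1\to\sqrt\Lambda+\frac1{\sqrt\Lambda}>2,\qquad\frac{\langle\bar x,x\rangle^2}{n}\to1-\frac1\Lambda,\qquad\frac{\langle\bar y,y\rangle^2}{n}\to1-\frac1\Lambda. \tag{14}$$
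Weyl's inequality gives $\sigma_2\le\|Z\|_{\rm op}/\sqrt n$. The standard tail bound for the norm of a Gaussian matrix then gives $\mathbb E(\sigma_2-2)_+^2\to0$.

**Lemma 4.** *Let $\rho_n$ be the supremum of $\mathbb E\langle u,x\rangle^2/n$ over vectors $u\perp\bar x$ with $\|u\|\le1$ that are functions of the data and of independent randomness. Then $\rho_n\to0$. Moreover, every estimator has $\mathcal A\le\mathcal A_{\max}+o(1)$.*

*Proof:* By symmetry, $\rho_n$ is also the corresponding supremum for $y$. When all the data are observed, the $x$-part of $\psi$ is $\sqrt\Lambda\,\bar Yy-\Lambda(\|y\|^2/n)x$. Identity (8) with $M=uu^\top$ gives
$$\mathbb E\big[(1+\Lambda\|y\|^2/n)\langle u,x\rangle^2\big]\le1+\sqrt\Lambda\;\mathbb E\big[\langle u,x\rangle\langle\bar Y^\top u,y\rangle\big].$$
Here $\bar Y^\top u=\sigma_2u'$ with $u'\perp\bar y$ and $\|u'\|\le1$. Replacing $\|y\|^2/n$ by $1$, and bounding $\sigma_2$ by $2$, each cost $o(n)$ uniformly in $u$. By Cauchy–Schwarz,
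$$(1+\Lambda)\rho_n\le2\sqrt\Lambda\,\rho_n+o(1).$$
Since $(\sqrt\Lambda-1)^2>0$, we get $\rho_n\to0$.

For the second claim, let $\|\hat W\|_F=1$, and let $x_\perp$ be the component of $x$ orthogonal to $\bar x$. Draw a left singular vector of $\hat W$ with probability equal to its squared singular value, and project it orthogonally to $\bar x$. The first claim then gives $\mathbb E\|\hat W^\top x_\perp\|^2\le\rho_nn$. The same holds on the other side. Hence
$$\langle\hat W,xy^\top\rangle=(\bar x^\top\hat W\bar y)\langle\bar x,x\rangle\langle\bar y,y\rangle+o_{\mathbb P}(n),$$
and (14) completes the proof. ∎

*Proof of Theorem 3:* Run the search phase with either rule of Appendix C, and let $u$ be the probe of Lemma 3. By Lemma 4,
$$\langle u,x\rangle=\langle u,\bar x\rangle\langle\bar x,x\rangle+o_{\mathbb P}(\sqrt n).$$
So, for suitable constants, the following hold with probability as close to one as desired:
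$$|\langle u,\bar x\rangle|\ge c,\qquad\sigma_1\ge2,\qquad \sigma_2/\sigma_1\le1-c,\qquad\max_k\|Y_k\|_{\rm op}\le C\sqrt n.$$
On this event, a constant number $j$ of power iterations brings the directions of $(\bar Y\bar Y^\top)^ju$ and $\bar Y^\top(\bar Y\bar Y^\top)^ju$ within any prescribed angle of $\pm\bar x$ and $\pm\bar y$. The norms of these two vectors are bounded below by a constant.

The server carries out these products with rank-one adapters. It uses rounds after period $L$, whose masks have played no role so far. To multiply a vector $f$, it sends $f$ for $w'$ rounds and averages
$$(n\Lambda)^{-1/2}\sum_k\lambda_kp_k^{-2}\,\hat Y_kf.$$
Given the data and $f$, this average has mean $\bar Yf$ and mean squared error at most $C\|f\|^2/w'$. Transposed products are handled in the same way. For fixed $j$, a large constant $w'$ makes the accumulated error arbitrarily small with probability arbitrarily close to one.

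Output the outer product of the two resulting vectors. By (14), its alignment is at least $\mathcal A_{\max}-\delta$ once the constants are chosen suitably.

A rule of gain $\zeta$ uses at most $w\log n/\log\zeta+O(1)$ rounds in total. The rule of Appendix C-C gives (b). For (a), use the rule of Appendix C-B with $w$ so large that $0<w/\log\bar a_w\le(1+\delta/2)/\log z$. This is possible by (13). ∎

## Appendix E: Proof of Theorem 4

### A. Lower Bounds

The lower bound in (a) follows from Theorem 2 and (5).

For (b), condition on a schedule whose masks keep at most $2pn$ rows and $2pn$ columns. Put $\alpha=2\Lambda p$. Let $g(t)$ be the larger of the root-mean-square values of $G_i(t)$ over the rows and over the columns, so that $\bar G(t)\le g(t)$. By induction in (3), each $G_i(t)$ is nondecreasing in $t$.

Fix an integer $w\ge1$. For $l\ge0$, consider the $n\times n$ matrix with entries
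$$\frac1n\sum_k\lambda_k^2\,\mathbf 1\big\{\tau_k(i,j,t)\ge1,\ \ lw\le t-\tau_k(i,j,t)<(l+1)w\big\}.$$
A device keeps at most $4wp^2n^2$ entries in $w$ rounds, so this matrix has Frobenius norm at most $\alpha\sqrt w$. Grouping the terms of (3) by $l$ and using monotonicity gives
$$g(t)\le1+\alpha\sqrt w\,\sum_{l\ge0}g(t-1-lw).$$
With $w=1$, induction gives $g(t)\le(1+\alpha)^{t-1}$. If $\alpha\le1/4$, take instead $w=\lfloor1/(16\alpha^2)\rfloor$. Then $\alpha\sqrt w\le1/4$, and induction gives $g(t)\le2\cdot2^{t/w}$.

Use the first bound when $\alpha>1/4$ and the second otherwise. In both cases,
$$g(t)\le2(1+\Lambda^2p^2)^{C_0t}$$
for an absolute constant $C_0$. By Theorem 1, the alignment tends to zero whenever
$$T\le\frac{\log n}{2C_0\log(1+\Lambda^2p^2)}.$$

### B. Upper Bounds

Let $\Lambda\ge2$ and put $a=\Lambda p^2$. If $a\ge4$, take $w=1$, so that $\zeta_w=a$. Otherwise take $w=\lceil4/a\rceil\le8/a$. Then $wp^2\ge4/\Lambda$, and
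$$\zeta_w\ge\frac{\Lambda wp^2}{1+wp^2}\ge\frac4{1+4/\Lambda}\ge\frac43.$$
In both cases, for an absolute constant $c_1>0$,
$$\frac{\log\zeta_w}{w}\ge c_1\log(1+\Lambda p^2). \tag{15}$$
Theorem 3(b) now gives the upper bound in (a).

For (b), run the rank-one search on the first $\lceil qn\rceil$ rows and columns, keeping each of them independently with probability $p/q$. This schedule has budget $p$. The block is an instance of (1) with total SNR $q\Lambda\ge2$. Rounding changes the SNR by a relative error $O(1/n)$, which (12) absorbs.

Apply (15) with $(q\Lambda,\,p/q)$ in place of $(\Lambda,p)$. The argument of the logarithm becomes
$$1+\frac{\Lambda p^2}{q}=1+\min\Big\{\Lambda p,\ \frac{\Lambda^2p^2}{2}\Big\}.$$
Its logarithm is at least $\frac12\log(1+\Lambda^2p^2)$. By Lemma 3, a probe with $|\langle u,x\rangle|\ge c\sqrt n$ is found in $O(\log n/\log(1+\Lambda^2p^2))$ rounds. The finishing phase of Appendix D, run with independent masks on the whole layer, adds $O(1)$ rounds. ∎

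## References

[1] S. Xie, D. Wen, C. You, Q. Chen, M. Bennis, and K. Huang, "FedLoDrop: Federated LoRA with dropout for generalized LLM fine-tuning," arXiv:2510.12078, 2025.

[2] E. J. Hu *et al.*, "LoRA: Low-rank adaptation of large language models," in *Proc. ICLR*, 2022.

[3] J. Zhang *et al.*, "Towards building the federated GPT: Federated instruction tuning," in *Proc. IEEE ICASSP*, 2024.

[4] Y. Lin *et al.*, "LoRA dropout as a sparsity regularizer for overfitting control," arXiv:2404.09610, 2024.

[5] D. Wen, K.-J. Jeon, and K. Huang, "Federated dropout: A simple approach for enabling federated learning on resource constrained devices," *IEEE Wireless Commun. Lett.*, 2022.

[6] S. Xie, D. Wen, X. Liu, C. You, T. Ratnarajah, and K. Huang, "Federated dropout: Convergence analysis and resource allocation," arXiv:2501.00379.

[7] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484, 2023.

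[8] S. Horváth *et al.*, "FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout," in *Proc. NeurIPS*, 2021.

[9] S. Alam, L. Liu, M. Yan, and M. Zhang, "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," in *Proc. NeurIPS*, 2022.

[10] Y. Zhang, F. Liu, and Y. Chen, "LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently," in *Proc. ICML*, 2025.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. ACM STOC*, 2018.

[12] H. Zhang *et al.*, "Matrix-vector complexity of low-rank approximation," arXiv:2609.35840, 2026.

[13] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," in *Proc. NeurIPS*, 2023.

[14] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

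[15] G. Li, W. Fan, and Y. Wei, "Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization," *Proc. Natl. Acad. Sci.*, 2023.

[16] R. Rossetti, B. Nazer, and G. Reeves, "Linear operator approximate message passing (OpAMP)," arXiv preprint, 2024.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[18] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[20] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, 2012.
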